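\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{prob}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xeq}{x^{\textup{eq}}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal placements of unreliable sensors are exactly equispaced outside boundary layers of $\Theta(\log^2 n)$ sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ sensors on the unit interval, each failing independently with a fixed probability $p$, and the placements that minimize the expected covering radius of the surviving sensors. The minimal cost is known asymptotically, but the placements attaining it have not been described. We prove that, for large $n$, every optimal placement is an exact arithmetic progression once $O(\log^2 n)$ sensors are discarded at each end, and that the order $\log^2 n$ cannot be lowered. Each of the two boundary layers begins with a tight cluster of at least $(1-o(1))\log n/\log p^{-1}$ sensors. The same description holds when a uniformly chosen set of $\lfloor pn\rfloor$ sensors fails.
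\end{abstract}

\section{Introduction}

The designer of a sensor network who expects failures has two competing options. Spreading the sensors evenly gives the best coverage while they work. Grouping them leaves a spare at hand when one breaks down. An optimal placement settles this conflict, and one would like to know how.

Grouping is a recurring feature of the optimal solutions that have been found. In facility location with the average-distance cost, Berman, Krass and Menezes~\cite{BKM} showed that facilities become more central, and may coincide, as failures become more likely. For the worst-case distance on a segment, Cort\'es~\cite{Cortes} assumed a known number of failures and obtained clustered optima for particular values of the parameters.

The closest work to ours is that of Frasca, Garin, Gerencs\'er and Hendrickx~\cite{FGGH}, whose model we adopt: $n$ sensors on $[0,1]$ fail independently with probability $p$, and the cost is the expected largest distance from a point to the nearest working sensor. They wrote the problem as a linear program and proved that the equispaced placement is optimal on a circle. On the interval they proved that its cost, which has order $(\log n)/n$, is within $O(1/n)$ of the minimum. The minimizers on the interval were identified only for $p$ in neighborhoods of $0$ and $1$ of size $O(1/n)$. In between, their computations for $n=12$ show an intricate dependence on $p$, and they left it unclear whether any simple exact description exists.

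We ask \emph{how far from the endpoints an optimal placement is irregular}. Estimates of the cost do not decide this, since a small displacement of all the sensors changes the cost very little. Moreover, the cost couples every sensor to every other one, so one could expect the influence of the endpoints to fade gradually and never vanish. For comparison, the usual results on finite chains of interacting particles give equal spacing only in a limit; see~\cite{GR,BL}, and~\cite{HHM} for an analysis of boundary layers.

It turns out that the irregularity stops completely. Theorem~\ref{th:bulk} states that, for fixed $p$ and large $n$, the distances between consecutive sensors of an optimal placement are \emph{exactly equal}, except among the first and last $O(\log^2 n)$ sensors. Theorem~\ref{th:layer} shows that this order is sharp, although the longest run of failures typically involves only $O(\log n)$ sensors. It also locates a cluster near each endpoint. Theorem~\ref{th:cortes} extends both results to the model of Cort\'es. To our knowledge, no structure theorem for large networks was available in either model when a fixed fraction of the sensors fails.

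Our proofs start from the dual of the linear program in~\cite{FGGH}, which we read as a flow along the interval. Exactness comes from ties: with probability bounded away from zero, several runs of failures share the largest length. The cost therefore reacts to small deviations from equal spacing like a total variation. We exploit this by examining one level set of the deviation at a time. That idea is borrowed from the study of rigid zones in viscoplastic flows~\cite{MM} and of total variation minimization~\cite{CCCNP}, although we use no result from these theories.

\subsection*{Paper structure}
We set up the problem in \S~\ref{sect:def} and derive the optimality condition in \S~\ref{sect:flow}. Exact spacing is proved in \S~\ref{sect:bulk}, and the boundary layers are analyzed in \S~\ref{sect:layer}. The model of Cort\'es is treated in \S~\ref{sect:cortes}, and \S~\ref{sect:conclusion} lists what remains open. Two lemmas are proved in the appendices.

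\section{Problem definition}\label{sect:def}

A placement is a vector $x\in[0,1]^n$ with entries indexed by $[n]=\{1,\dots,n\}$. If $A\subseteq[n]$ is the random set of active sensors, the cost of $x$ is
\[
C(x)=\E[C_0(x_A)],\qquad C_0(x_A)=\max_{s\in[0,1]}\min_{j\in A}|s-x_j|,
\]
with $C_0(x_\emptyset)=1$.

\begin{prob}[Independent failures, \cite{FGGH}]\label{prob:main}
Minimize $C$ over $[0,1]^n$ when the sensors fail independently, each with probability $p\in(0,1)$.
\end{prob}

Throughout, $p$ is fixed and $n$ is sufficiently large in terms of $p$. The letter $c$ denotes positive constants that may change from line to line. These constants, and the bounds implicit in $O(\cdot)$ and $o(\cdot)$, depend only on $p$ unless a subscript says otherwise. We put
\[
q=1-p,\qquad k=\left\lceil\frac{\log n}{\log p^{-1}}\right\rceil,\qquad\text{so that}\quad p<np^k\le1 .
\]
From now on $x$ is an arbitrary \emph{optimal} placement, labeled so that $x_1\le\dots\le x_n$, and $x_0=0$, $x_{n+1}=1$. By \cite[Theorem~2]{FGGH},
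\begin{equation}\label{eq:cost}
C(x)=\frac{k+O(1)}{2n}.
\end{equation}

A \emph{pair} is any $(i,j)$ with $0\le i<j\le n+1$, other than $(0,n+1)$. It is \emph{inner} if $i,j\in[n]$, and a \emph{boundary} pair otherwise. Its \emph{range} is $\{i,\dots,j\}\cap[n]$, its \emph{length} is $j-i$, and its \emph{width} is
\[
d_{ij}=\begin{cases}x_j-x_i&\text{for an inner pair,}\\ 2(x_j-x_i)&\text{for a boundary pair.}\end{cases}
\]
A pair is \emph{short} if its length is at most $4k$, and \emph{long} otherwise. For $0\le e\le n$, \emph{gap} $e$ is the space between $x_e$ and $x_{e+1}$, and $(i,j)$ \emph{spans} it if $i\le e<j$.

A pair $(i,j)$ is a \emph{hole} if $i$ and $j$ are consecutive elements of $A\cup\{0,n+1\}$. We call this event $H_{ij}$. Let $M=2C_0(x_A)$. For $A\ne\emptyset$, this is the largest width of a hole. We write $G(t)=\Pr(M\le t)$ and $G(t-)=\Pr(M<t)$. Finally, $R$ is one plus the largest number of consecutive failures. For $A\neq\emptyset$, this is the largest length of a hole.

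\section{Optimality as a conservation law}\label{sect:flow}

The following condition is the basis of all our results.

\begin{proposition}[Conserved flow]\label{prop:flow}
There is a randomized rule that selects one widest hole of each nonempty $A$ and has the following property. Let $f_{ij}$ be the probability that $(i,j)$ is selected, multiplied by $2$ if $(i,j)$ is a boundary pair. Then
\begin{equation}\label{eq:conservation}
\sum_{i<l}f_{il}=\sum_{j>l}f_{lj}\qquad\text{for all } l\in[n].
\end{equation}
The sum of $f_{ij}$ over the pairs spanning a gap has the same value $\lambda=(k+O(1))/n$ for all gaps. For all real $v_0,\dots,v_{n+1}$,
\begin{equation}\label{eq:test}
\sum_{(i,j)}f_{ij}(v_j-v_i)=\lambda(v_{n+1}-v_0).
\end{equation}
\end{proposition}

\begin{proof}
For any $y\in\real^n$, ordered or not, put $y_0=0$, $y_{n+1}=1$ and define $d_{ij}(y)$ by the formula for the width. The function
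\[
F(y)=\sum_{S\ne\emptyset}\Pr(A=S)\max_{(i,j)\text{ hole of }S}d_{ij}(y)
\]
is convex. Given $S\neq\emptyset$ and $s\in[0,1]$, some hole of $S$ satisfies $y_i\le s\le y_j$, and then $s$ is within $d_{ij}(y)/2$ of an active sensor. Projecting the entries of $y$ onto $[0,1]$ does not increase their distances to $s$, and sorting them does not change the expected cost. Hence $F(y)\ge 2C(x)-2\Pr(A=\emptyset)=F(x)$.

Thus $x$ minimizes $F$ on all of $\real^n$, and $0$ is a subgradient of $F$ at $x$. Every subgradient is obtained by choosing, for each $S$, a convex combination of the gradients of the $d_{ij}$ that attain the maximum. The coefficients that give $0$ define the selection rule, and the $l$th coordinate of this equation is~\eqref{eq:conservation}.

By~\eqref{eq:conservation}, the sums over the pairs spanning gaps $l-1$ and $l$ agree. Writing $v_j-v_i$ as a sum over gaps gives~\eqref{eq:test}. The choice $v=x$ gives $\lambda=F(x)$, which is evaluated by~\eqref{eq:cost}.
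\end{proof}

We call $f_{ij}$ the \emph{flow} on $(i,j)$. Note that the selected hole spans any given gap with probability at most $\lambda$.

The next lemma collects the facts about failures that we need. It is proved in Appendix~\ref{ap:prob}. Its statement has some slack, so that it will also cover the model of \S~\ref{sect:cortes}.

\begin{lemma}[Probabilities of holes]\label{lem:prob}
Put $\eta=k^5/n$ and $z_m=nqp^m$ for $m\in\integer$.
\begin{itemize}
\item[(a)] Any $l$ given sensors all fail with probability at most $p^l$. All inner pairs of length $m$ have the same probability $\pi_m$ of being a hole, and $\pi_m=(1+o(1))q^2p^{m-1}$ uniformly for $m\le k^3$. A boundary pair of length $m\le k^3$ is a hole with probability at least $\pi_m$. Two inner pairs of length $m\le4k$ with disjoint ranges are both holes with probability at least $\pi_m^2/2$.
\item[(b)] Let $H$ be the event that one prescribed pair of length at most $k^3$ is a hole, or that two prescribed short inner pairs with disjoint ranges are holes. Let $M'$ be the largest width of the other holes. Then $|\Pr(M'\le t\mid H)-G(t)|\le\eta$ for all $t$.
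\item[(c)] Take $\nu$ disjoint blocks of $2m$ consecutive sensors, where $1\le m\le k$. The probability that no block contains $m$ consecutive failures is at most $\exp(-c\nu mp^m)$. The same holds conditionally on $H_{ij}$, if $j-i\le k^3$ and the range of $(i,j)$ avoids the blocks.
\item[(d)] For each fixed integer $r$, $\Pr(R\le k+r)-\exp(-z_{k+r})\to0$ as $n\to\infty$.
\end{itemize}
\end{lemma}

Parts (a) and (c) give
\begin{equation}\label{eq:tails}
\Pr(R>4k)\le n^{-3},\qquad \Pr(R\le m)\le\exp(-cp^{m-k})\quad\text{for }1\le m\le k.
\end{equation}
In particular, the long pairs carry a total flow of at most $2n^{-3}$. A hole is selected if all other holes are narrower, and only if none is wider. So part (b) gives, for an inner pair of length $m\le k^3$,
\begin{equation}\label{eq:sandwich}
\pi_m\big(G(d_{ij}-)-\eta\big)\le f_{ij}\le\pi_m\big(G(d_{ij})+\eta\big).
\end{equation}
The lower bound also holds for boundary pairs.

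\section{Exact spacing in the bulk}\label{sect:bulk}

We can now state our main result.

\begin{theorem}[Exact spacing]\label{th:bulk}
For every $p\in(0,1)$ there are integers $K$ and $n_0$ with the following property. If $n\ge n_0$ and $x$ is an ordered optimal solution of Problem~\ref{prob:main}, then there is $h>0$ such that
\[
x_{i+1}-x_i=h\qquad\text{for all } i \text{ with } Kk^2\le i\le n-Kk^2 .
\]
\end{theorem}

The theorem applies to every minimizer, with no assumption of uniqueness or symmetry. It has two immediate consequences: (i) sensors can share a location only within the two boundary layers; (ii) in the linear program of~\cite{FGGH}, the $n$ position variables can be replaced by $O(\log^2n)$ of them without losing any optimal solution.

The proof has three steps. We show that the typical deviation from equal spacing is far smaller than the largest one. We deduce that the flow on a pair jumps when its width crosses the equispaced value. Finally, we show that this jump is incompatible with the existence of a nonzero largest deviation.

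\subsection{Typical and largest deviations}

Let $a$ be an integer with $1\le a\le k^3$. The estimates of this section are uniform in $a$. Define
\[
b=n+1-a,\qquad h=\frac{x_b-x_a}{b-a},\qquad u_i=x_i-ih,\qquad \delta=\max_{a\le e<b}|u_{e+1}-u_e| .
\]
Then $u_a=u_b$, and our goal is to prove that $\delta=0$ when $a=Kk^2$. Since $x_{e+1}-x_e\le M$ for every $A$, equation~\eqref{eq:cost} shows that every gap has size $O(k/n)$. Hence $h=(1+o(1))/n$.

\begin{lemma}[Average deviation]\label{lem:mean}
We have $\sum_{e=a}^{b-1}|u_{e+1}-u_e|\le n^{0.9}\,\delta$.
\end{lemma}

The proof is in Appendix~\ref{ap:mean}. The bound has no additive error, so it is informative however small $\delta$ is.

\subsection{The jump in the flow}

Put $\tau=4kn^{-0.05}\delta$ and, for $1\le m\le4k$,
\[
\varphi_m^+=\pi_m\Pr(R\le m),\qquad \varphi_m^-=\pi_m\Pr(R\le m-1).
\]

\begin{lemma}[Jump]\label{lem:jump}
We have
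\begin{equation}\label{eq:MR}
\Pr(|M-Rh|>\tau)\le n^{-0.03}.
\end{equation}
Moreover, every short inner pair $(i,j)$ of length $m$ satisfies
\begin{align}
u_j-u_i>\tau\quad&\Longrightarrow\quad f_{ij}\ge\varphi_m^+-n^{-1.01},\label{eq:up}\\
u_j-u_i<-\tau\quad&\Longrightarrow\quad f_{ij}\le\varphi_m^-+n^{-1.01}.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
Call gap $e$ \emph{regular} if $a\le e<b$ and $|u_{e+1}-u_e|\le n^{-0.05}\delta$. By Lemma~\ref{lem:mean}, at most $2n^{0.95}$ gaps are irregular. A short pair of length $m$ that spans only regular gaps is inner, and its width is within $\tau$ of $mh$.

We exclude three events. By~\eqref{eq:tails}, $R\notin[0.99k,4k]$ has probability $O(n^{-3})$. The selected hole spans an irregular gap with probability at most $2n^{0.95}\lambda=O(kn^{-0.05})$. Some hole of length at least $0.99k$ spans an irregular gap with probability at most
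\[
2n^{0.95}\sum_{m\ge0.99k}mp^{m-1}=O(kn^{-0.04}).
\]
Outside these events, the selected hole shows that $M\le Rh+\tau$, and a longest hole shows that $M\ge Rh-\tau$. This proves~\eqref{eq:MR}.

Note that $u_j-u_i=d_{ij}-mh$. By~\eqref{eq:MR}, the hypothesis of~\eqref{eq:up} gives $G(d_{ij}-)\ge\Pr(R\le m)-n^{-0.03}$, and that of~\eqref{eq:down} gives $G(d_{ij})\le\Pr(R\le m-1)+n^{-0.03}$. If $m\ge0.99k$, then $\pi_m=O(n^{-0.99})$, and both implications follow from~\eqref{eq:sandwich}.

Let $m<0.99k$. Then $\varphi_m^+\le\exp(-cn^{0.01})$ by~\eqref{eq:tails}, so~\eqref{eq:up} is trivial. For~\eqref{eq:down}, put $m'=\lceil0.99k\rceil+1$. There are at least $n/(4k)$ disjoint blocks of $2m'$ consecutive sensors that contain only regular gaps and avoid the range of $(i,j)$. A run of $m'$ failures in one of them creates a hole of width at least $(m'-1)h-\tau>d_{ij}$, and then $(i,j)$ is not selected. Lemma~\ref{lem:prob}(c) yields $f_{ij}\le\exp(-cn^{0.01})$.
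\end{proof}

The next lemma shows that the jump is much larger than the errors in Lemma~\ref{lem:jump}, and that the true flow across a gap lies well between the two extremes.

\begin{lemma}[Size of the jump]\label{lem:margin}
Let $\lambda^\pm=\sum_{m=1}^{4k}m\varphi_m^\pm$. Then $\lambda^+=O(k/n)$,
\[
\lambda^-+\frac{ck}n\le\lambda\le\lambda^+-\frac{ck}n,\qquad\text{and}\qquad\varphi_m^+-\varphi_m^-\ge\frac cn\quad\text{for }m\in\{k,k+1\}.
\]
\end{lemma}

\begin{proof}
We have $n\pi_m=(1+o(1))(z_{m-1}-z_m)$ and $pq<z_k\le q$. The last claim therefore follows from Lemma~\ref{lem:prob}(d). By~\eqref{eq:tails} and Lemma~\ref{lem:prob}(a), $n\varphi^\pm_{k+r}=O(p^r\exp(-cp^r))$, which is summable over $r\in\integer$. Lemma~\ref{lem:prob}(d) and dominated convergence give
\begin{align*}
\frac{n\lambda^+}k&=\sum_{m\in\integer}(z_{m-1}-z_m)\exp(-z_m)+o(1),\\
\frac{n\lambda^-}k&=\sum_{m\in\integer}(z_{m-1}-z_m)\exp(-z_{m-1})+o(1).
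\end{align*}
These series are the upper and lower Riemann sums of $\int_0^\infty\exp(-z)\,\mathrm dz=1$ for the partition $(z_m)$. The interval $[z_k,z_{k-1}]$ alone makes each of them differ from $1$ by at least $c$. Since $n\lambda/k\to1$, the remaining claims follow.
\end{proof}

\subsection{Level sets and proof of Theorem~\ref{th:bulk}}

Take $a=Kk^2$, with $K$ to be chosen below, and suppose that $\delta>0$. Pick $e$ with $a\le e<b$ and $|u_{e+1}-u_e|=\delta$, and let
\[
J=\{e-a+1,\dots,e+a\}\subseteq[n].
\]
Since $2\tau|J|<\delta$, there is a level $t$ between $u_e$ and $u_{e+1}$ such that $|u_i-t|>\tau$ for all $i\in J$. For $i\in J$, set $\sigma_i=1$ if $u_i>t$ and $\sigma_i=0$ otherwise. Then $\sigma_e\ne\sigma_{e+1}$. Write
\[
\varphi_m=\frac{\varphi_m^++\varphi_m^-}2,\qquad\gamma_m=\frac{\varphi_m^+-\varphi_m^-}2\ge0,\qquad\lambda^0=\frac{\lambda^++\lambda^-}2 .
\]
By Lemma~\ref{lem:jump}, every short pair with $i,j\in J$ satisfies
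\begin{equation}\label{eq:sign}
(f_{ij}-\varphi_{j-i})(\sigma_j-\sigma_i)\ge\gamma_{j-i}|\sigma_j-\sigma_i|-n^{-1.01}.
\end{equation}

Let $s<s'$ be elements of $J$ at distance at least $4k$ from its ends. Define $v_i=\sigma_i$ for $s\le i\le s'$, $v_i=\sigma_s$ for $i<s$, and $v_i=\sigma_{s'}$ for $i>s'$. Each gap between $s$ and $s'$ is spanned by exactly $m$ pairs of length $m\le 4k$, all of them inner. Consequently
\begin{equation}\label{eq:telescope}
\sum_i(v_{i+m}-v_i)=m(\sigma_{s'}-\sigma_s)\qquad\text{for }1\le m\le4k.
\end{equation}
Multiply~\eqref{eq:telescope} by $\varphi_m$, sum over $m$, and subtract the result from~\eqref{eq:test}. Then apply~\eqref{eq:sign} to the at most $8ak$ short pairs inside $[s,s']$. Since the long pairs contribute at most $2n^{-3}$, we obtain
\begin{equation}\label{eq:perimeter}
\sum_{\substack{s\le i<j\le s'\\ j-i\le4k}}\gamma_{j-i}|\sigma_j-\sigma_i|\le(\lambda-\lambda^0)(\sigma_{s'}-\sigma_s)+Z+o(1/n).
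\end{equation}
Here $Z$ is the sum of $(f_{ij}+\varphi_{j-i})|v_j-v_i|$ over the short pairs with $i<s<j$ or $i<s'<j$. These pairs span gap $s$ or gap $s'$, so $Z\le2(\lambda+\lambda^0)$. We use~\eqref{eq:perimeter} twice.

First, take $s$ and $s'$ at distance exactly $4k$ from the two ends of $J$. The right-hand side is $O(k/n)$. By Lemma~\ref{lem:margin}, only $O(k)$ pairs of length $k$ or $k+1$ inside $[s,s']$ have $\sigma_i\ne\sigma_j$. If $\sigma_i\ne\sigma_{i+1}$ and $s\le i\le s'-k-1$, then one of
\begin{equation}\label{eq:twopairs}
(i,\,i+k+1),\qquad(i+1,\,i+k+1)
\end{equation}
is such a pair, and different $i$ give different pairs. Only $O(k)$ other values of $i$ lie in $J$. So $\sigma$ changes value at most $K_1k$ times on $J$, for an integer $K_1$ that depends on $p$ but not on $K$.

Now fix $K=10(K_1+1)$. Each of the halves $\{e-a+1,\dots,e\}$ and $\{e+1,\dots,e+a\}$ consists of at most $K_1k+1$ stretches on which $\sigma$ is constant. Each half therefore contains such a stretch with at least $10k$ elements. For the second use of~\eqref{eq:perimeter}, let $s$ and $s'$ be central elements of these two stretches. Then $s\le e\le s'-4k$. Every short pair that is not inside $[s,s']$ has $v_i=v_j$, and in particular $Z=0$.

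If $\sigma_s=\sigma_{s'}$, the right-hand side of~\eqref{eq:perimeter} is $o(1/n)$. The left-hand side is at least $c/n$, by~\eqref{eq:twopairs} with $i=e$. This is a contradiction.

If $\sigma_s\ne\sigma_{s'}$, then by~\eqref{eq:telescope} the left-hand side is at least $\sum_m m\gamma_m=(\lambda^+-\lambda^-)/2$. By Lemma~\ref{lem:margin}, the right-hand side is at most
\[
|\lambda-\lambda^0|+o(1/n)\le\frac{\lambda^+-\lambda^-}2-\frac{ck}n+o(1/n),
\]
which is again a contradiction. Hence $\delta=0$, and Theorem~\ref{th:bulk} is proved. \qed

\section{The boundary layers}\label{sect:layer}

We turn to the sensors that Theorem~\ref{th:bulk} leaves out. The mirror image of an optimal placement is optimal, so it is enough to describe the left end.

\begin{theorem}[Boundary layers]\label{th:layer}
Let $x$, $K$ and $h$ be as in Theorem~\ref{th:bulk}, with $n$ sufficiently large.
\begin{itemize}
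\item[(a)] {\bf Cluster.} There is an integer $k_0=k-O(\log k)$ such that
\[
x_i=\frac{k+O(\log k)}{2n}\qquad\text{for all }1\le i\le k_0 .
\]
\item[(b)] {\bf Spacing.} We have $1/h=n+O(k)$.
\item[(c)] {\bf Depth.} There is an index $i$ with $ck^2\le i<Kk^2$ and $x_{i+1}-x_i\ne h$.
\end{itemize}
\end{theorem}

By (a) and~\eqref{eq:cost}, an optimal placement leaves an empty margin whose size is asymptotic to the optimal cost, and stacks sensors at its edge. Part (c) shows that Theorem~\ref{th:bulk} is sharp up to the value of $K$.

Informally, the exponent $2$ arises as follows. The flow advances in steps of about $k$ sensors, and a typical step changes the index modulo $k$ by $O(1)$. In the bulk, the flow is spread over a positive fraction of the residues. A thin layer would force it to enter through few residues, and spreading out from there takes order $k$ steps. The proof makes this precise. We keep $a=Kk^2$, so that $\delta=\tau=0$.

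\subsection{Bounds on the flow and location of the cluster}

Put $X_i=x_i/h$. For a pair $(i,j)$, define
\[
r=r_{ij}=j-i-k,\qquad w=w_{ij}=d_{ij}/h-k .
\]

\begin{lemma}[Flow on a pair]\label{lem:bounds}
Every pair satisfies $nf_{ij}=O(p^r\exp(-cp^w))$. If $w>0$ and $j-i\le k^3$, then $nf_{ij}\ge cp^r$.
\end{lemma}

\begin{proof}
We have $nf_{ij}\le2n\Pr(H_{ij})=O(p^r)$, which gives the first claim when $w\ge-1$. Let $w<-1$. The pair then spans fewer than $k$ gaps between $a$ and $b$, so $j-i\le2a+k\le k^3$. Put $m=\lfloor d_{ij}/h\rfloor+1\le k$. Strictly between $a$ and $b$ there are at least $n/(4m)$ disjoint blocks of $2m$ sensors that avoid the range of $(i,j)$. A run of $m$ failures in one of them creates a hole wider than $d_{ij}$. By Lemma~\ref{lem:prob}(c), the probability that $(i,j)$ is selected, given $H_{ij}$, is at most $\exp(-cnp^m)$. Since $np^m\ge p^{w+2}$, the first claim follows.

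If $w>0$, then $G(d_{ij}-)\ge G(kh)\ge c$ by~\eqref{eq:MR} and Lemma~\ref{lem:prob}(d). The second claim now follows from~\eqref{eq:sandwich}.
\end{proof}

Suppose that $1\le j\le k$ and $X_j>k/2$. Then $w_{0j}>0$, so $cp^{j-k}\le nf_{0j}\le n\lambda\le2k$. This forces $j\ge k-O(\log k)$. Hence $X_{k_0}\le k/2$ for some $k_0=k-O(\log k)$ with $k_0\le k$.

Next, the pair $(1,a+k+1)$ has $r=a$ and $w>0$. By~\eqref{eq:conservation} with $l=1$, its flow is at most $f_{01}$. Lemma~\ref{lem:bounds} gives
\[
p^{a}=O\big(p^{-k}\exp(-cp^{2X_1-k})\big),
\]
and taking logarithms yields $p^{2X_1-k}=O(k^2)$. We have shown that
\begin{equation}\label{eq:cluster}
\frac k2-O(\log k)\le X_1\le X_{k_0}\le\frac k2 .
\end{equation}
Part (a) will follow from~\eqref{eq:cluster} and part (b).

\subsection{Following the flow and proof of Theorem~\ref{th:layer}}

Let $i^*$ be the largest index $i$ with $1\le i<a$ and $x_{i+1}-x_i\ne h$, or $0$ if there is none. Put
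\[
N=\max\{i^*+1+4k,\ \lceil k^{3/2}\rceil\},\qquad T=N/k,\qquad U_i=X_i-i+k/2 .
\]
Then $\sqrt k\le T=O(k)$. The sequence $U_i$ takes a constant value $B$ for $N-4k\le i\le b$, and in particular $U_a=B$. Every inner pair satisfies $U_j-U_i=w_{ij}-r_{ij}$.

Consider the random path that starts at $0$ and moves from $i$ to $j>i$ with probability proportional to $f_{ij}$, until it reaches $n+1$. By~\eqref{eq:conservation} and induction on $i$, it is well defined and uses $(i,j)$ with probability $f_{ij}/\lambda$. In particular it uses a long pair with probability $O(n^{-2})$. Let $Y$ be the first sensor that it visits, and $Y'$ the first index at least $N$ that it visits. Writing $y_\pm=\max\{\pm y,0\}$, define
\[
\rho_\pm=\frac1\lambda\sum f_{ij}\,(r_{ij})_\pm,\qquad\omega_\pm=\frac1\lambda\sum f_{ij}\,(w_{ij})_\pm,
\]
where the sums run over the short pairs with $1\le i<N$.

\begin{lemma}[Balance along the path]\label{lem:balance}
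We have $\rho_+=O(T)$ and
\begin{equation}\label{eq:balance}
\omega_++\tfrac12\rho_-+\E|Y-k|\le B+O(T).
\end{equation}
\end{lemma}

\begin{proof}
Add the increments of $U$ over the short steps of the path with $1\le i<N$. If the path uses no long pair, the total is $B-U_Y$. In all cases, both the total and $B-U_Y$ are $O(n)$. Taking expectations,
\begin{equation}\label{eq:identity}
\omega_+-\omega_--\rho_++\rho_-=B-\E U_Y+o(1).
\end{equation}
Lemma~\ref{lem:bounds} gives $\sum_jf_{ij}(r_{ij})_+=O(1/n)$ for each $i$. Hence $\rho_+=O(T)$ and $\E(Y-k)_+=O(1)$. By~\eqref{eq:cluster}, $U_Y\ge k-Y-O(\log k)$, so $\E U_Y\ge\E|Y-k|-O(\log k)$.

Now consider a pair with $y:=w_->r_-/2$. Then $p^r\le p^{|r|}p^{-4y}$, and therefore
\[
nf_{ij}\,y=O\big(p^{|r|}\,y\,p^{-4y}\exp(-cp^{-y})\big)=O(p^{|r|}).
\]
Summing over these pairs gives $\omega_-\le\rho_-/2+O(T)$. Inserting the bounds on $\rho_+$, $\E U_Y$ and $\omega_-$ into~\eqref{eq:identity} proves~\eqref{eq:balance}.
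\end{proof}

\begin{lemma}[Offset of the bulk]\label{lem:offset}
For every fixed $\theta\in(0,1/2]$, we have $B\le2\theta k+O_\theta(T)$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\theta k\rceil$ and $m=k-\mu$, where $\mu$ is a positive integer to be chosen in terms of $p$ and $\theta$. For each $i$ with $k_0-\ell<i\le k_0$, follow the progression $i,i+m,i+2m,\dots$ up to its first term that is at least $N$. These $\ell$ progressions are disjoint, and each has at most $2T$ steps. Along each of them, $U$ starts from at most $\ell+O(\log k)$ by~\eqref{eq:cluster}, changes by $w+\mu$ at every step, and ends at $B$. Thus
\[
\ell\,\big(B-\ell-O(\log k)-2\mu T\big)\le\sum_{i=1}^{N-1}(w_{i,i+m})_+ .
\]
By Lemma~\ref{lem:bounds}, a pair of length $m$ with $w>0$ has $f_{ij}/\lambda\ge cp^{-\mu}/k$, with $c$ independent of $\mu$. The right-hand side is therefore at most $c^{-1}p^\mu k\,\omega_+$. Choose $\mu$ so that $c^{-1}p^\mu\le\theta/2$. Dividing by $\ell$ and using~\eqref{eq:balance}, we get $B-\ell-O_\theta(T)\le B/2+O(T)$, as required.
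\end{proof}

The left-hand side of~\eqref{eq:balance} is nonnegative, so $B\ge-O(k)$. Lemma~\ref{lem:offset} with $\theta=1/2$ gives $B\le O(k)$. Hence $x_a/h=a+O(k)$, and by reflection $(1-x_b)/h=a+O(k)$. Adding $(x_b-x_a)/h=n+1-2a$ proves (b), and with it (a).

To prove (c), we estimate $\E\dist(Y',k\integer)$ in two ways. Let $N\le j\le N+4k$. Every short pair ending at $j$ spans only gaps of size $h$, so it has $w=r$. By Lemma~\ref{lem:bounds},
\[
\Pr(Y'=j)\le\frac1\lambda\sum_{i<j}f_{ij}=O\Big(\frac1k\sum_{r\in\integer}p^r\exp(-cp^r)\Big)+O(n^{-2})=O\Big(\frac1k\Big).
\]
Also, $Y'\le N+4k$ with probability $1-o(1)$. For fixed $\beta\in(0,1/2)$, only $O(\beta k+1)$ integers of $[N,N+4k]$ are within $\beta k$ of $k\integer$. If $\beta$ is small enough in terms of $p$, then $Y'$ is farther than $\beta k$ from $k\integer$ with probability at least $1/2$. So
\[
\E\dist(Y',k\integer)\ge\beta k/2 .
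\]
On the other hand, a step $(i,j)$ changes the index by $r_{ij}$ modulo $k$. Lemmas~\ref{lem:balance} and~\ref{lem:offset} then give
\[
\E\dist(Y',k\integer)\le\E|Y-k|+\rho_++\rho_-+o(1)\le2B+O(T)\le4\theta k+O_\theta(T).
\]
With $\theta=\beta/16$, the two estimates force $T\ge ck$, that is, $N\ge ck^2$. By the definition of $N$, we conclude that $i^*\ge ck^2$, with a smaller $c$. This completes the proof of Theorem~\ref{th:layer}. \qed

\section{Cort\'es model}\label{sect:cortes}

In the model of~\cite{Cortes}, the number of failures is deterministic. We take it proportional to $n$.

\begin{prob}[Fixed number of failures]\label{prob:cortes}
Minimize $C$ over $[0,1]^n$ when the failed sensors form a uniformly random subset of $[n]$ of size $\kappa=\lfloor pn\rfloor$.
\end{prob}

\begin{theorem}[Structure for a fixed number of failures]\label{th:cortes}
Theorems~\ref{th:bulk} and~\ref{th:layer} hold for the optimal solutions of Problem~\ref{prob:cortes}.
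\end{theorem}

\begin{proof}
The proofs of Proposition~\ref{prop:flow} and of the two theorems, including Appendix~\ref{ap:mean}, use the law of $A$ only through its invariance under permutations, equation~\eqref{eq:cost}, and Lemma~\ref{lem:prob}. We check the four parts of that lemma and~\eqref{eq:cost}.

\emph{Part (a).} Any $l$ given sensors all fail with probability at most $(\kappa/n)^l\le p^l$. The probability of prescribed states on $O(k^3)$ given sensors is $1+O(k^6/n)$ times its value for independent failures. The claims follow from these facts and from invariance under permutations.

\emph{Part (c).} Given $H_{ij}$, the failures outside the range of $(i,j)$ form a uniform subset of fixed size. The indicators of such a subset are negatively associated~\cite{JP}. In particular, for decreasing events that depend on disjoint sets of indicators, the probability of the intersection is at most the product of the probabilities. By the comparison just made and Appendix~\ref{ap:prob}, each block contains $m$ consecutive failures with conditional probability at least $mqp^m/2$. The unconditional case is the same.

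\emph{Equation~\eqref{eq:cost}.} Parts (a) and (c) give $\Pr(R>m)\le p^{m-k}$ and~\eqref{eq:tails}, so $\E R=k+O(1)$. For the equispaced placement $\xeq_i=(2i-1)/(2n)$, the quantity $2nC_0(\xeq_A)-R$ lies between $0$ and the total size of the initial and final runs of failures. That size has mean $O(1)$, so $C(\xeq)=(k+O(1))/(2n)$. Finally, \cite[Theorem~4(c)]{FGGH} states that $C(\xeq)\le C(x)+\frac2n\frac{\kappa}{n-\kappa}$. This gives~\eqref{eq:cost}, and hence Proposition~\ref{prop:flow}.

\emph{Part (b).} Overwrite $A$ on the prescribed ranges with the states required by $H$. Let $M''$ be the largest width of a non-prescribed hole of the result. As in Appendix~\ref{ap:prob}, $\Pr(M''\ne M)\le k^3\lambda$. Now restore the number of failures to $\kappa$ by repairing uniformly chosen failed sensors, or disabling uniformly chosen active ones, outside the ranges. At most $k^3+1$ sensors are switched, and the outcome has the law of $A$ given $H$. Let $M'$ refer to this outcome.

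The failure sets outside the ranges, before and after the switches, are nested. Given their sizes and the larger set, their difference is a uniform subset of the larger set. Fix a widest non-prescribed hole for the larger set. We can have $M'\ne M''$ only if the difference meets the interior of this hole. The hole is long with probability at most $n(p+O(k^3/n))^{4k}=O(n^{-3})$. If it is short, it is met with probability $O(k^4/n)$. Altogether $\Pr(M'\neq M)=O(k^4/n)\le\eta$.

\emph{Part (d).} Realize the failure sets of Problems~\ref{prob:main} and~\ref{prob:cortes} as initial segments of one uniformly random ordering of $[n]$, the first with an independent binomial size. With probability $1-o(1)$, their sizes differ by at most $n^{2/3}$ and both have $R\le4k$. Given such sizes and the larger set, the difference meets a fixed longest run of the larger set with probability $O(kn^{-1/3})$. So $R$ is the same in both models with probability $1-o(1)$.
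\end{proof}

\section{Conclusion}\label{sect:conclusion}

When a fixed fraction of a large network is expected to fail, an optimal placement on the interval uses both grouping and even spreading, in separate places. It has a cluster near each endpoint, irregularities down to a depth of order $\log^2n$ sensors, and exactly equal spacing everywhere else.

Our results are asymptotic, and we have not tried to make $K$ or $n_0$ small. We have not determined the positions of the sensors between the cluster and the bulk, nor whether the optimal placement is unique. It would also be interesting to let $p$ tend to $1$ with $n$. Ties between longest runs then become rare, and at some rate the equispaced bulk must give way to the single central cluster found in~\cite{FGGH}.

\appendix

\section{Proof of Lemma~\ref{lem:prob}}\label{ap:prob}

Part (a) is immediate from independence, with $\pi_m=q^2p^{m-1}$.

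For (b), overwrite $A$ on the ranges of the prescribed pairs with the states required by $H$. The resulting set $A'$ has the law of $A$ given $H$. Let $M'$ refer to $A'$. The interior of a non-prescribed hole of $A'$ avoids the ranges, so it consists of sensors that fail in $A$. Either this hole is contained in a hole of $A$, or $A=\emptyset$ and $M=2$. Thus $M'\le M$.

Conversely, suppose that $A\ne\emptyset$ and that its selected hole spans none of the gaps spanned by the prescribed pairs. Its interior is then untouched, so it is contained in a non-prescribed hole of $A'$, and $M'\ge M$. The prescribed pairs span at most $k^3$ gaps. Hence $\Pr(M'\ne M)\le k^3\lambda+\Pr(A=\emptyset)\le\eta$.

For (c), consider in one block the events that its $l$th sensor is active and the next $m$ sensors fail, for $l=1,\dots,m$. They are disjoint, and each has probability $qp^m$. The blocks are independent of each other and of $H_{ij}$, so the probability in question is at most $(1-mqp^m)^\nu$.

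The event $R\le m$ says that there is no run of $m$ failures. Part (d) is thus the classical Poisson approximation for the longest run in Bernoulli trials; see~\cite{GSW,AGG}. \qed

\section{Proof of Lemma~\ref{lem:mean}}\label{ap:mean}

We may assume that $\delta>0$. For $1\le m\le4k$, let $I_m=\{a,\dots,b-m\}$ and $N_m=|I_m|\ge n/2$. For $i\in I_m$, put
\[
\Delta_i^m=u_{i+m}-u_i=d_{i,i+m}-mh .
\]
Since $u_a=u_b$, we have
\begin{equation}\label{eq:Delta}
|\Delta_i^m|\le m\delta,\qquad\Big|\sum_{i\in I_m}\Delta_i^m\Big|=\Big|\sum_{l=0}^{m-1}(u_{b-l}-u_{a+l})\Big|\le m^2\delta .
\end{equation}
Let $\bar f_m$ be the average of $f_{i,i+m}$ over $I_m$, and define the covariance
\[
Q_m=\sum_{i\in I_m}(f_{i,i+m}-\bar f_m)\,\Delta_i^m .
\]
We show that conservation of the flow makes $\sum_mQ_m$ small, whereas widespread deviations would make it large.

\medskip\noindent\emph{Upper bound.}
Apply~\eqref{eq:test} with $v_i=u_i$ for $a\le i\le b$ and $v_i=u_a$ otherwise. The right-hand side vanishes, and $|v_j-v_i|\le(j-i)\delta$. The long pairs contribute $O(n^{-2}\delta)$. A short pair that is not inside $[a,b]$ contributes only if it spans gap $a-1$ or gap $b$, so these pairs contribute at most $8k\delta\lambda$ in absolute value. The inner pairs carry a total flow of at most $1$, so $\sum_m\bar f_m\le2/n$. Together with~\eqref{eq:Delta}, this gives
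\begin{equation}\label{eq:Qupper}
\sum_{m=1}^{4k}Q_m=O(k^2\delta/n).
\end{equation}

\medskip\noindent\emph{An error term.}
Let $\tilde G=\max\{G-\eta,0\}$. For a short inner pair of length $m$, put
\[
\xi_{ij}=\max\{f_{ij}-\pi_m\tilde G(d_{ij}),\,0\},
\]
and let $\Xi_m=\sum_{i\in I_m}\xi_{i,i+m}$. By~\eqref{eq:sandwich}, $\pi_m\ge f_{ij}/(G(d_{ij})+\eta)$, and hence $\xi_{ij}\le2\eta f_{ij}/(G(d_{ij})+\eta)$. The selected hole has width $M$, and $\Pr(G(M)\le s)\le s$ for all $s\in[0,1]$. Therefore
\begin{equation}\label{eq:excess}
\sum_{m=1}^{4k}\Xi_m\le\E\Big[\frac{2\eta}{G(M)+\eta}\Big]\le\int_0^1\frac{2\eta}{s+\eta}\,\mathrm ds=O(k^6/n).
\end{equation}

\medskip\noindent\emph{Lower bound.}
Fix $m\le 4k$. Let $V_t=\{i\in I_m:\Delta_i^m>t\}$ and $W_t=I_m\setminus V_t$, and write $f(S)=\sum_{i\in S}f_{i,i+m}$. Expressing $\Delta_i^m+m\delta$ as the integral of the indicator of $i\in V_t$ over $t\in[-m\delta,m\delta]$, we get
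\[
Q_m=\frac1{N_m}\int_{-m\delta}^{m\delta}\big(|W_t|\,f(V_t)-|V_t|\,f(W_t)\big)\,\mathrm dt .
\]
Since $\tilde G$ is nondecreasing,
\[
f(W_t)\le|W_t|\,\pi_m\,\tilde G(mh+t)+\Xi_m .
\]
Let $P_t$ be the number of sets $\{i,i'\}\subseteq V_t$ with $|i-i'|>m$. If $S$ is such a set, or a singleton in $V_t$, consider the event that the holes wider than $mh+t$ are exactly the pairs $(i,i+m)$ with $i\in S$. These events are disjoint, and on each of them the selected hole is $(i,i+m)$ for some $i\in V_t$. By parts (a) and (b) of Lemma~\ref{lem:prob},
\[
f(V_t)\ge\big(|V_t|\,\pi_m+\tfrac12P_t\,\pi_m^2\big)\,\tilde G(mh+t).
\]
The terms linear in $\pi_m$ cancel in the integral, and we obtain
\[
Q_m\ge-2m\delta\,\Xi_m+\Gamma_m,\qquad\text{where}\quad\Gamma_m=\frac{\pi_m^2}{2N_m}\int_{-m\delta}^{m\delta}|W_t|\,P_t\,\tilde G(mh+t)\,\mathrm dt\ge0 .
\]
Summing over $m$ and using~\eqref{eq:Qupper} and~\eqref{eq:excess} gives
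\begin{equation}\label{eq:Gamma}
\Gamma_m=O(k^7\delta/n)\qquad\text{for every }m\le4k .
\end{equation}

\medskip\noindent\emph{End of the proof.}
Let $m_0=\lceil1.1k\rceil$ and $m\in\{m_0,m_0+1\}$. Then $\pi_m\ge cn^{-1.1}$. By~\eqref{eq:cost} and Markov's inequality, $\Pr(M>mh)\le1/1.1+o(1)$, so $\tilde G(mh+t)\ge1/20$ for $t\ge0$.

Put $\eps=n^{-1/8}$, and suppose that $\sum_{i\in I_m}|\Delta_i^m|\ge6\eps m\delta N_m$. By~\eqref{eq:Delta}, the positive parts and the negative parts of the $\Delta_i^m$ each sum to at least $2\eps m\delta N_m$. So at least $\eps N_m$ of the $\Delta_i^m$ are negative, and at least $\eps N_m$ exceed $\eps m\delta$. For $0\le t\le\eps m\delta$, we then have $|W_t|\ge\eps N_m$ and $P_t\ge(\eps N_m)^2/4$. Hence
\[
\Gamma_m\ge c\,\pi_m^2\,n^2\eps^4\delta\ge c\,n^{-0.7}\delta,
\]
which contradicts~\eqref{eq:Gamma}.

Thus $\sum_{i\in I_m}|\Delta_i^m|=O(kn^{7/8}\delta)$ for both values of $m$. For $a\le e<b-m_0$ we have $u_{e+1}-u_e=\Delta_e^{m_0+1}-\Delta_{e+1}^{m_0}$, and the remaining $m_0$ gaps contribute at most $m_0\delta$. The sum in the lemma is therefore $O(kn^{7/8}\delta)$, which is at most $n^{0.9}\delta$ for large $n$. \qed

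\end{document}
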